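\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\Robot}{\mathcal{R}}
\newcommand{\Grid}{\mathcal{Q}}
\newcommand{\View}{\mathbb{S}}
\newcommand{\mem}{\mathit{mem}}
\newcommand{\Countdown}{\texttt{Countdown}}

\title{Patrolling Grids by Counting Down}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Amir, Rabinovich and Bruckstein showed that an agent with a compass, sensing
range $1$ and one bit of memory can patrol every finite rectangular grid
$\Grid$, of any dimension, without knowing its side lengths. From any initial
position and memory state, the agent visits all vertices within $2|\Grid|$
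steps. Their algorithm has separate routines for dimensions one, two and three,
and a recursion for higher dimensions. We give a short proof of the same
theorem. A change of coordinates modelled on the Gray code turns the agent's
position into a number, and a four-line algorithm, the same in every dimension,
repeatedly subtracts one from that number. Its correctness rests on a single
lemma about borrowing in subtraction. We also reprove their characterization of
the grids of dimension at least two that can be patrolled without memory, and
correct its statement in dimension one.
\end{abstract}

\section{Introduction}

An agent patrols a graph if it keeps returning to every vertex. How much memory
this takes depends on the graph and on what the agent can see. We consider an
agent $\Robot$ in a finite $d$-dimensional rectangular grid. It has a compass,
it sees the vertices within Manhattan distance $V\ge1$, and it carries $b$ bits
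from one step to the next. For which $b$ and $V$ can it patrol the grid?

Amir, Rabinovich and Bruckstein \cite{arb} answered this question with two
theorems. One describes the grids that can be patrolled when $b=0$. The other,
which gives their paper its title, says that $b=1$ and $V=1$ always suffice,
although one bit lets the agent choose between only two of the $2d$ directions
for any given view. Their algorithm starts from an eleven-case routine for the
plane. Each further dimension is added by reassigning states that the previous
routines can spare, in one way for the third dimension and in another way from
the fourth on. The proof is an induction which checks that these reassignments
do not interfere with each other.

Our main contribution is a simpler proof of the $1$-bit theorem, in its full
strength (Theorem~\ref{thm:one}). We number the vertices so that the way from
each vertex to the previous one is a straight run, possibly empty, followed by
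at most one more step. The run starts or passes through places that the agent
can recognize: during it, the first nonzero coordinate is the one being changed.
The agent therefore needs to remember only \emph{that} it is in a run, and this
is the one bit. There are no special dimensions, no recursion on subgrids and no
spare states to keep track of.

To cover both results of \cite{arb}, we also prove the $0$-bit characterization
(Theorem~\ref{thm:zero}), which holds for $d\ge2$. The gain here is more modest.
A direct argument about two adjacent layers replaces the sensing region graph in
the impossibility half, and the other half uses the cycles of \cite{arb}. The
two theorems are proved independently and use no outside results, so a reader
interested in the $1$-bit theorem can skip Section~\ref{sec:zero}.

\subsection*{Related Work}

Exploration with little memory is hard in general environments. Budach
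\cite{budach} proved that no finite automaton escapes from all planar mazes, and
Fraigniaud et al.\ \cite{fraigniaud} gave memory bounds for exploring arbitrary
graphs in terms of diameter and degree. For finite grids in the present model,
the only earlier proof of the $1$-bit theorem that we know is the one in
\cite{arb}. Two features of our algorithm already appear there. Otherwise unused
states carry the agent back along a straight line, and the axis to move along
is signalled by a string of minimal coordinates followed by a maximal one.

The other source of our proof is the reflected binary Gray code \cite{gray}; see
\cite[Section 7.2.1.1]{knuth} and the survey \cite{mutze}. When all sides of the
grid have two vertices, our change of coordinates is the usual conversion
between that code and binary notation. The two ways in which our agent selects
an axis are also classical for this code. The bit to be flipped is the one at
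which the carry of an ordinary counter stops (see, e.g.,
\cite[Proposition 6]{herter}), and on every other step it is the bit following
the first $1$. Amarilli et al.\ \cite{amarilli} recently generated binary Gray
codes with constant auxiliary memory, in machine models different from ours.

The standard reflected code for larger radices does not suit our agent, because
its directions depend on the parities of coordinates, which are invisible away
from the boundary. We instead reflect a digit only when the next digit is
maximal. The agent can sense this condition, and the straight runs bridge the
gaps that the modified code leaves between consecutive vertices.

\section{Problem Statement}

Let $d\ge1$ and $n_1,\dots,n_d\ge2$, and put $m_i=n_i-1$. The grid $\Grid$ has
vertex set
\[
\{0,\dots,m_1\}\times\dots\times\{0,\dots,m_d\},
\]
and two vertices are adjacent if they differ by a unit vector $e_i$. The model
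is that of \cite{arb}, with coordinates starting at $0$. An agent $\Robot$ at
$x\in\Grid$ with sensing range $V\ge1$ has the \emph{view}
\[
\View(V,x)=\{\,z\in\mathbb{Z}^d \mid \lVert z\rVert_1\le V,\ x+z\in\Grid\,\}.
\]
Knowing the view is the same as knowing $\min(x_i,V)$ and $\min(m_i-x_i,V)$ for
every $i$. In particular, with $V=1$ the agent can test whether $x_i=0$ and
whether $x_i=m_i$. A \emph{$b$-bit algorithm} is a function that takes a view
and a memory state $\mem\in\{0,1\}^b$, and returns a step $\pm e_i$ that stays
in $\Grid$ together with a new memory state.

\begin{definition}
An algorithm \textbf{patrols} $\Grid$ if an agent running it visits every vertex
of $\Grid$, whatever its initial position and initial memory state.
\end{definition}

Since any moment can be taken as the initial one, such an agent visits every
vertex infinitely often.

\section{Patrolling with 0 Bits of Memory}\label{sec:zero}

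Call axis $i$ \emph{long} if $n_i>2V+1$. If axis $i$ is not long, the view
determines $x_i$: either a boundary is closer than $V$ along this axis, or
$V\le x_i\le m_i-V\le V$. In this section the algorithm may depend on the grid.

\begin{theorem}[{\cite[Theorem 3.1]{arb}}]\label{thm:zero}
Let $d\ge2$ and $V\ge1$. Some $0$-bit algorithm with sensing range $V$ patrols
$\Grid$ if and only if
\begin{enumerate}
\item at most one axis is long, and
\item $\prod_{i=1}^d\min(n_i,2V+1)$ is even.
\end{enumerate}
For $d=1$, such an algorithm exists if and only if $n_1=2$.
\end{theorem}

The statement in \cite{arb} does not treat $d=1$ separately, but it needs to:
for $V=2$, the path on four vertices meets both conditions and cannot be
patrolled. That statement also lists the trivial one-vertex grid, which our
assumption $n_i\ge2$ excludes.

A $0$-bit algorithm sends each vertex $v$ to a neighbor $f(v)$. It patrols
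$\Grid$ exactly when every vertex can be reached from every other by iterating
$f$, that is, when $f$ permutes $\Grid$ in a single cycle. The next lemma says
that this cycle runs straight through the middle of a long axis.

\begin{lemma}\label{lem:straight}
Suppose a $0$-bit algorithm patrols $\Grid$ and axis $i$ is long. Let $A$ be the
layer $x_i=V$. For every $v\in A$, the agent takes the same step at $v$ and at
$v+e_i$, and this step is $\pm e_i$.
\end{lemma}

\begin{proof}
The vertices $v$ and $v+e_i$ have the same view, hence the same step. Let $B$
consist of the vertices of $A$ whose step is not $\pm e_i$. Take $v\in B$ and
put $w=f(v)\in A$. If the step at $w$ were $e_i$, then $f(w)=w+e_i=f(v+e_i)$. If
it were $-e_i$, then $f(w+e_i)=w=f(v)$. Both are impossible because $f$ is
injective, so $w\in B$. Thus $f(B)\subseteq B\ne\Grid$. As $f$ is a single
cycle, $B$ is empty.
\end{proof}

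\begin{proof}[Proof of Theorem~\ref{thm:zero}]
If $d=1$, the vertex $0$ is both preceded and followed by the vertex $1$ on the
cycle of $f$, which forces $n_1=2$. A single edge can of course be patrolled.
From now on let $d\ge2$.

\emph{Necessity.} If two axes $i,j$ were long, Lemma~\ref{lem:straight} would
make the step at a vertex with $x_i=x_j=V$ parallel to both. This gives (1). If
no axis is long, the product in (2) is $|\Grid|$, which is even because it is
the length of a closed walk in a bipartite graph. If axis $i$ is long, the lemma
shows that the cycle crosses each of the edges $\{v,v+e_i\}$, $v\in A$, exactly
once. These edges form a cut, so their number $\prod_{j\ne i}n_j$ is even. By
(1), this number divides the product in (2).

\emph{Sufficiency.} By (1) and (2), we can order the axes so that axes
$2,\dots,d$ are not long and span a grid $H$ with an even number $t$ of
vertices. The agent then knows its position in $H$. Choose a Hamiltonian path
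$h_1,\dots,h_t$ of $H$ in the usual zigzag way: take such a path in one
dimension less, and follow it alternately forward and backward in successive
layers.

Put $a=0$ if $V=1$, and $a=1$ if $V\ge2$. Sweep the rows
$\{a,\dots,m_1\}\times\{h_j\}$ in the order $j=1,\dots,t$, increasing $x_1$ for
odd $j$ and decreasing it for even $j$. Since $t$ is even, this leads from
$(a,h_1)$ to $(a,h_t)$. If $V\ge2$, return to the start through
$(0,h_t),\dots,(0,h_1)$. If $V=1$, every side of $H$ has two or three vertices,
so some side has two. Stacking the layers of the zigzag along that side makes
$h_t$ adjacent to $h_1$, and we return in one step.

In both cases we have a cycle through all of $\Grid$. Its next step depends only
on the position in $H$ and on the tests $x_1=0$, $x_1=a$ and $x_1=m_1$, all of
which the view decides.
\end{proof}

\section{Patrolling with 1 Bit of Memory}\label{sec:one}

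We now let $V=1$ and $\mem\in\{0,1\}$. We first number the vertices, and then
show how the agent passes from each number to the one before it.

\begin{definition}\label{def:digits}
The \textbf{digits} $y=(y_1,\dots,y_d)$ of a vertex $x$ are given by $y_d=x_d$
and, for $i=d-1,\dots,1$,
\[
y_i=\begin{cases}
m_i-x_i & \text{if } y_{i+1}=m_{i+1},\\
x_i & \text{otherwise.}
\end{cases}
\]
In the first case we call axis $i$ \textbf{reflected}; axis $d$ is never
reflected. The \textbf{value} of $x$ is $\sum_{i=1}^d y_i\,n_1\cdots n_{i-1}$.
\end{definition}

Three facts follow from the definition.

\begin{enumerate}
\item[(A)] Each $x_i$ can be recovered from $y$. Hence the values number the
vertices bijectively by $0,\dots,|\Grid|-1$.
\item[(B)] The digits $y_k,\dots,y_d$ depend only on $x_k,\dots,x_d$. If
$y_k>0$, the agent can \emph{lower} $y_k$ by one, leaving $y_{k+1},\dots,y_d$
unchanged, by stepping $e_k$ if axis $k$ is reflected and $-e_k$ if it is not.
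\item[(C)] The agent senses whether $x_i=0$ and whether $x_i=m_i$. Going through
$i=d,\dots,1$, it can therefore tell whether axis $i$ is reflected, whether
$y_i=0$, and whether $y_i=m_i$.
\end{enumerate}

For $z\in\mathbb{Z}^d$, let $\nu(z)$ be the least index $i$ with $z_i\ne0$, and
let $\nu(0)=d+1$. Our algorithm, \Countdown, is Algorithm~\ref{alg:countdown}.
By (C), it can be evaluated from the view and $\mem$ alone, with no knowledge of
$n_1,\dots,n_d$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\SetArgSty{textrm}
\KwIn{the view $\View(1,x)$ and $\mem\in\{0,1\}$.}
$k\gets\nu(y)$ if $\mem=0$, \ and \ $k\gets\nu(x)+1$ if $\mem=1$\;
\textbf{Slide:} if $2\le k\le d+1$ and $x_{k-1}<m_{k-1}$, return the step
$e_{k-1}$ and $\mem=1$\;
\textbf{Tick:} otherwise, if $k\le d$ and $y_k>0$, return the step that lowers
$y_k$ and $\mem=0$\;
\textbf{Reset:} otherwise, set $\mem\gets0$ and go to line 1\;
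\caption{\Countdown, a $1$-bit patrolling algorithm for grids of any dimension.}
\label{alg:countdown}
\end{algorithm}

The reset is never reached with $\mem=0$. Indeed, if $y\ne0$ then $k\le d$ and
$y_k>0$, and if $y=0$ then $x=0$ and $k=d+1$, so the agent slides. Thus every
call returns a step, after at most one reset. In the analysis we regard a reset
as a change of memory that takes no time.

For example, on the $3\times3$ grid the agent repeats the following tour.
\[
\begin{array}{c|ccccccccccccc}
x_1x_2&02&12&22&21&11&01&11&21&20&10&00&01&02\\ \hline
\mem&0&0&0&0&0&0&1&1&0&0&0&1&1\\
\text{value when }\mem=0&8&7&6&5&4&3&&&2&1&0&&
\end{array}
\]
A reset leads from the last column back to the first. The values seen with
$\mem=0$ count down, and the next lemma says that they always do.

\begin{lemma}\label{lem:count}
An agent running \Countdown\ from a vertex of value $N$ with $\mem=0$ arrives at
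the vertex of value $(N-1)\bmod|\Grid|$ with $\mem=0$.
\end{lemma}

\begin{proof}
Let $y$ be the digits of the starting vertex and let $k=\nu(y)$. Subtracting one
modulo $|\Grid|$ turns
\[
y=(0,\dots,0,\ y_k,\ y_{k+1},\dots,y_d)
\quad\text{into}\quad
y'=(m_1,\dots,m_{k-1},\ y_k-1,\ y_{k+1},\dots,y_d),
\]
where $y'=(m_1,\dots,m_d)$ if $k=d+1$. If $k=1$, one tick does this. So let
$k\ge2$.

Since $y_1=\dots=y_{k-1}=0$, none of the axes $1,\dots,k-2$ is reflected, and so
$x_1=\dots=x_{k-2}=0$. The agent now slides along axis $k-1$ for as long as
$x_{k-1}<m_{k-1}$. This is because after each slide we have $\mem=1$ and
$\nu(x)=k-1$, so line 1 selects the same $k$ again. By (B), the slides leave
$y_k,\dots,y_d$ unchanged. Once $x_{k-1}=m_{k-1}$, the agent therefore lowers
$y_k$ if $k\le d$, and resets if $k=d+1$.

At this point $\mem=0$, the first $k-1$ coordinates are $(0,\dots,0,m_{k-1})$,
and the digits in positions $k,\dots,d$ are those of $y'$. Axis $k-1$ is not
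reflected, as either $k-1=d$ or $y_k-1<m_k$. Its digit is thus $m_{k-1}$. This
makes axis $k-2$ reflected, with digit $m_{k-2}-0=m_{k-2}$, and so on down to
axis $1$. Hence the digits are $y'$.
\end{proof}

The $1$-bit theorem, which is Theorem 4.4 of \cite{arb} with \Countdown\ as the
algorithm, follows at once.

\begin{theorem}\label{thm:one}
\Countdown\ uses sensing range $1$ and one bit of memory, does not depend on the
side lengths, and patrols every grid $\Grid$ of every dimension $d\ge1$. From any
initial position and memory state, it visits all vertices within $2|\Grid|$
steps.
\end{theorem}

\begin{proof}
Only a slide returns $\mem=1$, and every slide increases $x_1+\dots+x_d$. So the
agent cannot slide forever, and at some point $\mem=0$. From then on, by
Lemma~\ref{lem:count} and (A), it visits every vertex. The pair $(x,\mem)$
evolves deterministically and has $2|\Grid|$ possible values. Hence every pair
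that ever occurs, and with it every vertex, occurs within $2|\Grid|$ steps.
\end{proof}

\section{Discussion}

Our proof suggests a reason why the memory needed to patrol a grid does not grow
with the dimension. A counter with $d$ digits would ordinarily have to remember
how far a borrow has travelled. In the coordinates of
Definition~\ref{def:digits}, a borrow alters at most two coordinates, however
many digits it passes. Its position $k$ can be read from the view throughout: as
$\nu(y)$ before the agent starts sliding, and as $\nu(x)+1$ afterwards. The bit
only says which of the two readings applies.

Amir, Rabinovich and Bruckstein \cite{arb} propose Cartesian products of more
general environments as a next case to study. Our argument uses the fact that
each factor is a path, which can be crossed in either direction without memory
and whose ends are visible. We leave open which other factors admit a similar
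counter.

\begin{thebibliography}{9}

\bibitem{amarilli}
Antoine Amarilli, Claire David, Nadime Francis, Victor Marsault, Mika\"el Monet,
and Yann Strozecki.
\newblock Gray codes with constant delay and constant auxiliary space.
\newblock In {\em ICALP}, 2026. arXiv:2602.11791.

\bibitem{arb}
Michael Amir, Dmitry Rabinovich, and Alfred~M. Bruckstein.
\newblock Patrolling grids with a bit of memory.
\newblock arXiv:2307.09214, 2023. Theorem numbers refer to the version of May
2024.

\bibitem{budach}
Lothar Budach.
\newblock Automata and labyrinths.
\newblock {\em Mathematische Nachrichten}, 86(1):195--282, 1978.

\bibitem{fraigniaud}
Pierre Fraigniaud, David Ilcinkas, Guy Peer, Andrzej Pelc, and David Peleg.
\newblock Graph exploration by a finite automaton.
\newblock {\em Theoretical Computer Science}, 345(2--3):331--344, 2005.

\bibitem{gray}
Frank Gray.
\newblock Pulse code communication.
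\newblock U.S. Patent 2,632,058, 1953.

\bibitem{herter}
Felix Herter and G\"unter Rote.
\newblock Loopless Gray code enumeration and the Tower of Bucharest.
\newblock In {\em Fun with Algorithms (FUN)}, 2016. arXiv:1604.06707.

\bibitem{knuth}
Donald~E. Knuth.
\newblock {\em The Art of Computer Programming, Volume 4A: Combinatorial
Algorithms, Part 1}.
\newblock Addison-Wesley, 2011.

\bibitem{mutze}
Torsten M\"utze.
\newblock Combinatorial Gray codes---an updated survey.
\newblock arXiv:2202.01280, 2022.

\end{thebibliography}

\end{document}
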